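# Order-Optimal PWM Design for Capacitor Voltage Observation in Multi-Cell Converters at Constant Duty Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the estimation of the capacitor voltages of an ideal $p$-cell converter from its load current is studied as the number of cells grows. The duty ratio $D$ is constant, with $1/p\le D\le 1/2$ and $p\ge5$. The objective is to find how much excitation a modulation can supply without changing the nominal output voltage or the cell duty ratios. For phase-shifted pulse-width modulation (PWM), the persistency of excitation constant is proven to be at most $2\pi/(p^2\log(p/4))$, and the factor $2\pi$ is sharp. The sliding mode observer of Liu et al. then needs at least order $p\log p$ periods to halve its worst-case error, whatever its gains. This obstruction is removed by interleaving the end of every second firing sweep with the start of the next. The new modulation keeps the number of commutations and at most doubles the capacitor ripple at constant current. Its excitation constant has the optimal order $D^2/p$, and is asymptotic to the optimum $\pi^2D^2/p$ when $D\to0$ and $pD\to\infty$. Under an explicit gain condition, the error is halved in $O(D^{-2})$ periods, independently of $p$.

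## 1. INTRODUCTION

Multi-cell converters divide a high voltage among several low-voltage switches by means of flying capacitors (Meynard and Foch, 1992). Adding cells improves the output waveform, but each new cell brings another capacitor voltage to be monitored. Observers that replace the voltage sensors are therefore most valuable when the number $p$ of cells is large.

Many such observers have been designed (Gateau et al., 2002; Bejarano et al., 2010; Defoort et al., 2011). For $p\ge3$, no single switch configuration reveals all the voltages, so convergence depends on the switching sequence. Liu et al. (2014) introduced an adaptive-gain second-order sliding mode observer. For three cells, they derived exponential convergence of its voltage error from the persistency of excitation supplied by PWM. They also noted that the design extends to any $p$ at a computational cost linear in $p$. This raises a further question: how does the *convergence time* grow with $p$, and which modulation makes it shortest?

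The closest earlier work concerns loss of rank. Phase-shifted PWM (PS-PWM) loses natural balancing and observability at the duty ratios $k/p$ with $\gcd(k,p)>1$ (Wilkinson et al., 2006; Xia et al., 2019). Carrier swapping supplies missing configurations. It was developed for five levels by Thielemans et al. (2012), and for an arbitrary number of levels by Kampitsis et al. (2022). Full rank, however, does not say how strong the excitation is. The best possible dependence on $p$ does not appear to have been determined.

In this paper, that dependence is found for ideal converters at a constant duty ratio $1/p\le D\le1/2$. The competing modulations must have the nominal output and the cell duty ratios of PS-PWM. The best excitation constant is shown to be of order $D^2/p$. For fixed $D$, PS-PWM falls short by a factor of at least order $p\log p$, and at least order $p^2$ if $D$ is rational. Displacing its commutations by a bounded multiple of the carrier shift still loses a factor of order $p$. An *overlapped PWM*, which repeats after two periods, attains the optimal order. Under a gain condition, it gives a convergence time that does not grow with $p$.

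Section 2 presents the model. Section 3 establishes the limits on excitation and convergence time. The new modulation is designed and analyzed in Section 4. Section 5 compares the modulations at half duty, and Section 6 concludes.

## 2. MODELING OF THE CONVERTER AND THE OBSERVER

Let $S_j\in\{0,1\}$ be the state of cell $j$, and put $u_j=S_{j+1}-S_j$ for $1\le j\le p-1$. The load current $I$ and the capacitor voltages $V\in\mathbb R^{p-1}$ satisfy

$$L\dot I=-RI+ES_p-u^TV,\qquad \dot V_j=u_jI/c_j. \tag{1}$$

Every $x\in\mathbb R^{p-1}$ is extended by $x_0=x_p=0$. Summation by parts gives

$$-u^Tx=\sum_{j=1}^pS_j(x_j-x_{j-1}). \tag{2}$$

For $p$ cells, the observer of Liu et al. (2014) reads

$$\dot{\hat I}=(-RI+ES_p-u^T\hat V)/L+\sigma,\qquad \dot{\hat V}_j=u_jI/c_j-\kappa\chi u_j\sigma .$$

Here $\sigma$ is the sliding mode injection, $\kappa>0$, and $\chi$ is the indicator of $\hat I=I$. Along an absolutely continuous solution, the derivative of $I-\hat I$ vanishes almost everywhere on $\{\hat I=I\}$. Thus $\sigma=-u^Te/L$ there, where $e=V-\hat V$. It follows that

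$$\dot e=-\gamma(t)\,uu^Te, \tag{3}$$

with $\gamma=\kappa\chi/L$. In what follows, any locally integrable gain $\gamma\ge0$ is allowed.

**Remark 1.** A linear observer realizes (3) with any constant $\gamma$, without differentiating $I$. Put $\hat V=z-\gamma LIu$, and between commutations let
$$\dot z_j=u_jI/c_j+\gamma u_j(ES_p-RI-u^T\hat V).$$
At each commutation, reset $z$ so that $\hat V$ is continuous.

**Assumption 1.** Throughout, $p\ge5$ and the duty ratio is a constant $D\in[1/p,1/2]$.

The range $[1/2,1-1/p]$ is obtained by replacing $S_j$ with $1-S_j$, which leaves (3) unchanged. Let $T$ be the PWM period, and define
$$\tau=T/p,\qquad k=\lfloor pD\rfloor,\qquad \theta=pD-k,\qquad h=\lceil pD\rceil .$$
The interval $[i\tau,(i+1)\tau)$ is called *slot* $i$. It has a first *part* of length $\theta\tau$, omitted if $\theta=0$, and a second part of length $(1-\theta)\tau$. The *level* is $\sum_jS_j$, and the nominal output voltage is $E/p$ times the level.

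**Definition 1.** A switching signal of period $MT$, with $M$ a positive integer, is *admissible* if

- it is constant on each part;
- its level is $k+1$ on first parts and $k$ on second parts;
- every cell is on for a fraction $D$ of the time.

The second condition fixes the nominal output to that of PS-PWM. The third is charge balance at constant current.

**Definition 2.** The *excitation constant* is
$$\mu=\min_{\|x\|=1}\frac1{MT}\int_0^{MT}(u^Tx)^2dt .$$
The *halving time* $\nu$ is the least integer such that, for every $e(0)$, some gain in (3) gives $\|e(\nu T)\|\le\|e(0)\|/2$. If there is no such integer, $\nu=\infty$.

**Remark 2.** The halving time concerns observers of the form (3), whereas $\mu$ limits every estimator. Add an unknown perturbation $\tilde f$ to the first equation of (1). The voltages $V\pm x$ with $\tilde f=\pm u^Tx$ produce the same current. Hence, if the root mean square of $\tilde f$ is only known to be at most $\varepsilon$, no estimator can guarantee an error below $\varepsilon/\sqrt\mu$.

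**Definition 3.** A *firing sequence* is an $Mp$-periodic sequence $(g_i)$ of cells. Each cell occurs $M$ times per period, at places at least $pD$ apart. Cell $g_i$ is on during $[i\tau,i\tau+DT)$.

PS-PWM is the sequence $g_i\equiv i\pmod p$. For any firing sequence, the cells that are on during the level-$n$ part of slot $i$ are $g_{i-n+1},\dots,g_i$, and the signal is admissible. Given $x$, define the $Mp$-periodic sequence
$$F_0=0,\qquad F_i-F_{i-1}=x_{g_i}-x_{g_i-1}.$$
By (2), $-u^Tx=F_i-F_{i-n}$ on that part. Therefore

$$\mu=\min_{\|x\|=1}\frac{(1-\theta)Q_k+\theta Q_{k+1}}{Mp},\qquad Q_n=\sum_{i=0}^{Mp-1}(F_{i+n}-F_i)^2. \tag{4}$$

## 3. EXCITATION ANALYSIS

The first lemma connects excitation with convergence. It adapts classical estimates for gradient algorithms (Sondhi and Mitra, 1976).

**Lemma 1.** *Let $u^1,\dots,u^N$ be the values of $u$ on consecutive parts. Let $e^0,\dots,e^N$ be the values of a solution of (3) at their endpoints, and put $\Delta=\|e^0\|^2-\|e^N\|^2$.*

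*(i) If $\|e^N\|\le\|e^0\|/2$, then $\sum_i(u^i\cdot e^0)^2\ge\|e^0\|^2/3$.*

*(ii) Suppose that each $u^i$ has at most four nonzero entries, and that each coordinate is nonzero in at most $\rho$ of the $u^i$. If $\int\gamma\ge1/2$ on each part in a set $J$, then*
$$\sum_{i\in J}(u^i\cdot e^0)^2\le(2\rho+3)^2\Delta .$$

*Proof.* The level lies between $1$ and $p-1$, so $\|u^i\|\ge1$. Put $r_i=\exp(-\|u^i\|^2\int\gamma)$, where the integral is over part $i$. Solving (3) gives
$$e^i=e^{i-1}-b_iu^i,\qquad b_i=(1-r_i)\frac{u^i\cdot e^{i-1}}{\|u^i\|^2}.$$
The decrease of $\|e\|^2$ on this part is
$$d_i=(1-r_i^2)\frac{(u^i\cdot e^{i-1})^2}{\|u^i\|^2}\ge b_i^2\|u^i\|^2 .$$

For (i), take $\|e^0\|=1$, and put $r=\|e^N\|$ and $A=\sum_i(u^i\cdot e^0)^2$. Then
$$1-r\le e^0\cdot(e^0-e^N)=\sum_ib_i\,u^i\cdot e^0\le\sqrt{A(1-r^2)} .$$
Hence $A\ge(1-r)/(1+r)\ge1/3$.

For (ii), put $v_j=\sum_i|b_iu^i_j|$. Then $\|v\|^2\le\rho\Delta$ and $|e^0_j-e^{i-1}_j|\le v_j$, so
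$$\sum_i\big(u^i\cdot(e^0-e^{i-1})\big)^2\le4\rho\|v\|^2\le4\rho^2\Delta .$$
For $i\in J$, also $(u^i\cdot e^{i-1})^2\le4d_i/(1-\exp(-1))\le9d_i$. The triangle inequality gives the claim. ∎

**Theorem 1.** *Every admissible signal satisfies*
$$\mu\le\min\Big\{\frac{\pi^2Dh}{p^2},\ \frac{2D}{p-1}\Big\},\qquad \nu\ge\frac1{48\pi^2D^2}.$$

*Proof.* Take $x_j=\sin(\pi j/p)$ and $w_j=x_j-x_{j-1}$. Then $\|x\|^2=p/2$, $|w_j|\le\pi/p$ and $\|w\|=2\sin(\pi/2p)\|x\|$. By (2),
$$(u^Tx)^2\le h\sum_jS_jw_j^2 .$$
Averaging in time gives $\mu\le\pi^2Dh/p^2$.

Since $h\le2pD$, one also has $|u^Tx|\le2\pi D$. There are at most $2p\nu$ parts in $\nu$ periods, so Lemma 1(i) requires $16\pi^2D^2\nu\ge1/3$.

Finally, $x=(1,\dots,1)$ gives $(u^Tx)^2=(S_p-S_1)^2\le S_1+S_p$, and hence $\mu\le2D/(p-1)$. ∎

For fixed $D$, PS-PWM stays far from these limits.

**Theorem 2.** *For PS-PWM, the following statements hold.*

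*(i) For every $D$,*
$$\mu\le\frac{2\pi}{p^2\log(p/4)},\qquad \nu\ge\frac{p\log(p/4)}{12\pi}.$$

*(ii) If $qD$ is an integer for some integer $1\le q<p$, then*
$$\mu\le\frac{4\pi^2\theta(1-\theta)q^2}{p^3},\qquad \nu\ge\frac{p^2}{12\pi^2q^2}.$$

*(iii) Fix $D$ with $\inf_{m\ge1}m\operatorname{dist}(mD,\mathbb Z)>0$, for example $D=(3-\sqrt5)/2$. As $p\to\infty$ through values for which $\theta$ stays bounded away from $0$ and $1$,*
$$\mu\sim\frac{4\pi\sqrt{\theta(1-\theta)}}{p^2\log p}.$$
*In particular, the factor $2\pi$ in (i) cannot be lowered.*

*Proof.* Here $F_i=x_{i\bmod p}$. For $\vartheta\in[0,1]$, let $\omega_\vartheta$ be the minimum of $\mathcal E=(1-\vartheta)Q_k+\vartheta Q_{k+1}$ over $\|x\|=1$. Equation (4) and Lemma 1(i) give

$$\mu=\omega_\theta/p,\qquad \nu\ge1/(6\omega_{1/2}). \tag{5}$$

On the torus $\mathbb R^2/\mathbb Z^2$, define
$$\lambda(\xi)=4(1-\vartheta)\sin^2\pi\xi_1+4\vartheta\sin^2\pi\xi_2 .$$
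Put $\xi^m=m(k,k+1)/p$, $\lambda_m=\lambda(\xi^m)$ and $K=\sum_{m=1}^{p-1}1/\lambda_m$. In terms of the unitary Fourier transform on $\mathbb Z_p$, one has $\mathcal E=\sum_m\lambda_m|\hat x_m|^2$. The constraint $x_0=0$ becomes $\sum_m\hat x_m=0$. It follows that

$$K\le\frac1{\omega_\vartheta}\le K+\max_{m\ne0}\frac1{\lambda_m}. \tag{6}$$

Indeed, the choice $\hat x_m=1/\lambda_m$ for $m\ne0$ and $\hat x_0=-K$ has $\mathcal E=K$ and $\|x\|^2\ge K^2$. Conversely, $|\hat x_0|^2\le K\mathcal E$ by the Cauchy–Schwarz inequality. If $\lambda_m=0$ for some $m\neq0$, then $x_j=1-\cos(2\pi mj/p)$ shows that $\omega_\vartheta=0$, and all terms in (6) are infinite.

For (i), let $s>0$. Expand $1/(s+\lambda)$ as a geometric series in $2(1-\vartheta)\cos2\pi\xi_1+2\vartheta\cos2\pi\xi_2$. This shows that its Fourier coefficients are nonnegative and summable. Its mean over the subgroup $\{\xi^m\}$ is therefore at least its integral. The mean of $\lambda$ on the circle $|\xi|=r$ is at most $2\pi^2r^2$, so Jensen's inequality yields
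$$\frac1p\Big(\frac1s+K\Big)\ge\int_0^{1/2}\frac{2\pi r\,dr}{s+2\pi^2r^2}=\frac1{2\pi}\log\Big(1+\frac{\pi^2}{2s}\Big).$$
Taking $s=2\pi/p$ and using $\log\pi>1$ gives $K\ge p\log(p/4)/(2\pi)$ for every $\vartheta$. Now apply (5) and (6).

For (ii), note that $\xi^q\equiv(-\theta,1-\theta)q/p$ modulo $\mathbb Z^2$. Thus $\lambda_q\le4\pi^2\theta(1-\theta)q^2/p^2$ when $\vartheta=\theta$, and $\lambda_q\le2\pi^2q^2/p^2$ when $\vartheta=1/2$. By (6), $\omega_\vartheta\le\lambda_q$.

For (iii), take $\vartheta=\theta$. The points $\xi^m$ lift to the lattice of all $\xi=m(k,k+1)/p-j(1,1)$ with $m,j\in\mathbb Z$. It has covolume $1/p$, and
$$\xi_2-\xi_1=m/p,\qquad (1-\theta)\xi_1+\theta\xi_2=mD-j .$$
Multiplying these identities and using the hypothesis on $D$ shows that nonzero lattice vectors have length at least $cp^{-1/2}$. By Minkowski's second theorem, the Voronoi cells have diameter $O(p^{-1/2})$.

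On $[-1/2,1/2]^2$, the function $\lambda$ is comparable to $|\xi|^2$, and $|\nabla(1/\lambda)|=O(|\xi|^{-3})$. In particular, $\max_{m\ne0}1/\lambda_m=O(p)$. The boundedly many nonzero lattice points within a fixed multiple of $p^{-1/2}$ of the origin contribute $O(1)$ to $K/p$. Replacing each remaining term of $K/p$ by the integral over its cell causes a total error
$$O\Big(p^{-1/2}\int_{|\xi|\ge p^{-1/2}}|\xi|^{-3}d\xi\Big)=O(1).$$
Moreover, $1/\lambda$ differs by a bounded function from $1/[4\pi^2((1-\theta)\xi_1^2+\theta\xi_2^2)]$. Integration in polar coordinates gives
$$\frac Kp=\frac{\log p}{4\pi\sqrt{\theta(1-\theta)}}+O(1).$$
Equations (5) and (6) give the asymptotic formula. Since $D$ is irrational, $\theta\to1/2$ along a subsequence, which proves sharpness. ∎

**Remark 3.** Estimates such as (6) are standard for hitting times of reversible chains (Aldous and Fill, 2002). The order $p\log p$ is that of the trapping time of a planar lattice walk (Montroll, 1969). Here the two output levels provide the two lattice directions, and the constraint $x_0=0$ is the trap.

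A fixed reassignment of the carriers does not remove the obstruction, unless some neighboring cells fire far apart. Such a separation increases the ripple of the capacitor between them.

**Proposition 1.** *Consider a firing sequence with $M=1$ in which cells $j$ and $j+1$ fire at most $r$ slots apart modulo $p$, for all $j<p$. Then*
$$\mu\le\frac{6r}{p(p-1)},\qquad \nu\ge\frac{p-1}{36r}.$$

*Proof.* Choose integer firing slots $t_j$ with $|t_{j+1}-t_j|\le r$, and put $m=\lfloor(p+1)/3\rfloor$. It is first shown that some pair with $b-a\ge m$ has $t_b-t_a$ within $r$ of a multiple of $p$.

Suppose not. Every pair with $b-a\ge m$ can be moved to $(1,p)$ by unit steps through such pairs. Hence a single integer $N$ satisfies
$$Np+r<t_b-t_a<(N+1)p-r\qquad\text{whenever } b-a\ge m .$$
Applying this to the cells $1$, $1+m$ and $1+2m$ forces $N\in\{-1,0\}$. After changing the sign of all $t_j$ if necessary, $N=0$. The minimum of $t_j$ is then attained at some $a\le m$, and the maximum at some $b\ge p-m+1$. Thus $b-a\ge m$. But the $t_j$ are distinct integers, so $t_b-t_a\ge p-1$, a contradiction.

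For the pair obtained, let $x$ be the indicator of $a\le j<b$. Then $\|x\|^2\ge(p-1)/3$ and $u^Tx=S_b-S_a$. In each period, this is nonzero for a time at most $2r\tau$, and on at most $4r$ parts. Definition 2 and Lemma 1(i) give the bounds. ∎

## 4. OVERLAPPED PWM DESIGN

By Proposition 1, a firing sequence that keeps neighboring cells close in time needs $M\ge2$ to reach the order in Theorem 1 at fixed $D$. Two periods turn out to be enough.

Start from two consecutive sweeps $1,\dots,p$. Interleave the last $h$ firings of the first sweep with the first $h$ firings of the second. The *overlapped PWM* is the resulting sequence $g_1,\dots,g_{2p}$:

$$1,\dots,p-h,\quad \underbrace{p-h+1,\ 1,\ p-h+2,\ 2,\ \dots,\ p,\ h}_{\text{overlap}},\quad h+1,\dots,p. \tag{7}$$

For $p=6$ and $D=1/2$, it reads $1,2,3,4,1,5,2,6,3,4,5,6$.

**Theorem 3.** *The sequence (7) is a firing sequence. Each cell commutes as often as under PS-PWM. At constant load current, each capacitor has at most twice its PS-PWM ripple. With $\ell=\lceil p/k\rceil$,*

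$$\mu\ge\frac1{p\,(\ell/\pi+\sqrt{18\ell})^2}\ge\frac{D^2}{75p}. \tag{8}$$

*Hence $\mu$ is within an absolute factor of the supremum over all admissible signals. When $D\to0$ and $pD\to\infty$, both are asymptotic to $\pi^2D^2/p$.*

The idea is that a small $Q_n$ forces all windows of $n$ consecutive values of $F$ to have nearly the same norm. In the overlap, however, two nearly equal windows are added together. Both facts can hold only if those windows are small.

*Proof.* **Step 1: switching properties.** Cell $j$ fires in the slots
$$t_j=\max\{j,\,2j-p+h-1\},\qquad t_j'=\min\{p+j,\,p-h+2j\}.$$
These satisfy $p-h+1\le t_j'-t_j\le p$. Since $2h\le p+1$, one has $p-h+1>pD$. Each cell therefore has two separate pulses in time $2T$.

Each pulse of cell $j+1$ is a pulse of cell $j$ delayed by one or two slots. Hence a primitive of $S_j-S_{j+1}$ lies between $0$ and $\int_{t-2\tau}^tS_j\le2\tau$. The peak-to-peak ripple is thus at most $2\tau|I|/c_j$. Under PS-PWM it is $\tau|I|/c_j$.

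**Step 2: the sequence $F$.** Fix a level $n$ that occurs, so that $n\in\{h-1,h\}$ and $n\ge1$. Write $Q=Q_n$. From (7),

$$F_j=x_j\quad(0\le j\le p-h+1),\qquad F_{p+j}=x_j\quad(h-1\le j\le p). \tag{9}$$

For $0\le s<h$,

$$F_{p-h+2s}=x_s+x_{p-h+s},\qquad F_{p-h+2s+1}=x_s+x_{p-h+s+1}. \tag{10}$$

Define the windows $X_i=(F_i,\dots,F_{i+n-1})$, their norms $\phi_i=\|X_i\|$, and
$$Y[i,j)=\sum_{i\le t<j}(F_{t+n}-F_t)^2 .$$
By (9), the windows $a=X_0$ and $b=X_{2p-n}$ are $(x_0,\dots,x_{n-1})$ and $(x_{p-n},\dots,x_{p-1})$. Put
$$\zeta^2=\phi_0^2+\phi_{2p-n}^2,\qquad \eta^2=\phi_{p-n}^2+\phi_p^2,\qquad B=Y[0,2p-n).$$
Periodicity gives $\|a-b\|^2=Q-B$. For either value of $n$, (10) gives $F_{p-n+2s}=a_s+b_s$ for $0\le s<n$. Therefore

$$\eta^2\ge\|a+b\|^2=2\zeta^2-(Q-B). \tag{11}$$

**Step 3: comparison of windows.** If $0\le j-i\le rn$ with $r$ an integer, then

$$|\phi_j-\phi_i|^2\le r\,Y[i,j). \tag{12}$$

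To see this, join each index of $X_i$ to the index of $X_j$ that is congruent to it modulo $n$. Each path has at most $r$ steps $t\to t+n$ with $i\le t<j$, and no step is used twice. The triangle and Cauchy–Schwarz inequalities give (12).

If $p<3n$, then (12) gives
$$|\phi_{p-n}-\phi_0|^2\le2Y[0,p-n),\qquad |\phi_p-\phi_{2p-n}|^2\le2Y[p,2p-n).$$
If $p\ge3n$, then (9) gives $X_n=X_{p+n}$ and $X_{p-2n}=X_{2p-2n}$. Passing through these windows yields
$$|\phi_p-\phi_0|^2\le2Y[0,n)+2Y[p,p+n),$$
$$|\phi_{p-n}-\phi_{2p-n}|^2\le2Y[p-2n,p-n)+2Y[2p-2n,2p-n).$$
In both cases the ranges are disjoint subsets of $[0,2p-n)$, so $\eta\le\zeta+\sqrt{2B}$. Substitution in (11) gives
$$(\zeta-\sqrt{2B})^2\le Q+3B\le4Q .$$
Thus $\zeta\le(2+\sqrt2)\sqrt Q$ and $\eta\le(2+2\sqrt2)\sqrt Q$. Consequently,

$$\zeta^2+\eta^2\le35\,Q. \tag{13}$$

**Step 4: propagation to all capacitors.** Let $f_1,\dots,f_m$ be any sequence with $m\le\ell$, and let $f'$ be its sequence of differences. Then

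$$\|f\|\le\sqrt{\ell/2}\,(f_1^2+f_m^2)^{1/2}+(\ell/\pi)\|f'\|. \tag{14}$$

This is clear for $m=1$. Otherwise, let $\bar f$ be the affine sequence with the same endpoints. Convexity bounds $\|\bar f\|$ by the first term. The sequence $v=f-\bar f$ vanishes at both ends and has $\|v'\|\le\|f'\|$. The discrete Wirtinger inequality (Fan et al., 1955) states that
$$\|v'\|\ge2\sin\frac{\pi}{2(m-1)}\,\|v\| .$$
The factor on the right is at least $\pi/m$, which proves (14).

Split each of $[0,p)$ and $[p,2p)$ into residue classes modulo $n$, and apply (14) to $F$ on each class. The first terms of the classes form $X_0$ and $X_p$. The last terms form $X_{p-n}$ and $X_{2p-n}$. Minkowski's inequality and (13) give
$$\|F\|\le\big(\sqrt{35\ell/2}+\ell/\pi\big)\sqrt Q,$$
where the norm is taken over one period.

By (9), $2\|x\|^2=\|F\|^2+\zeta^2-\eta^2$. By (11), $\zeta^2-\eta^2\le Q/2$. Hence

$$2\|x\|^2\le\big(\ell/\pi+\sqrt{18\ell}\big)^2Q_n. \tag{15}$$

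Equation (4) now gives the first inequality in (8). Since $2\le\ell\le5/(2D)$, the squared factor is at most $12\ell^2\le75/D^2$.

When $D\to0$ and $pD\to\infty$, one has $\ell D\to1$ and $h/(pD)\to1$. Comparison with Theorem 1 completes the proof. ∎

The overlap length in (7) depends on $D$. This dependence can be removed at the price of a longer sequence and a worse constant. Let $U$ be the sweep $1,\dots,p$. Let $W_q$ fire $1,\dots,q$ and then take the remaining cells alternately from both ends, in the order $p,q+1,p-1,q+2,\dots$. A star denotes the relabeling $j\mapsto p+1-j$.

**Proposition 2.** *With $q=\lfloor p/2\rfloor$, the seven sweeps*

$$U,\ U,\ W_q,\ W_0,\ U^*,\ W_q^*,\ W_0^* \tag{16}$$

*form a firing sequence for every $D\in[1/p,1/2]$. It satisfies $\mu\ge cD^2/p$ with an absolute constant $c>0$.*

*Proof.* The position of a cell $j>q$ in $W_q$ is $\min\{2j-q,\ q+2(p-j)+1\}$, and the same formula holds with $q=0$. Hence no cell advances by more than $p/2$ positions in the transitions $U\to W_q\to W_0\to U^*$, or in their starred versions. Successive firings of a cell are therefore at least $p/2\ge pD$ slots apart.

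Fix a level $n$ that occurs, and put $Z_i=F_{i+p}-F_i$. Because $U$ is repeated, $Z$ vanishes on $[0,p]$. Every other index of the period is reached from this range in at most $6\ell$ steps of length $n$. Summing along these paths gives
$$\|Z\|\le6\ell\,\|Z_{\cdot+n}-Z\|\le12\ell\sqrt{Q_n}.$$

Write $F^{(m)}_t=F_{(m-1)p+t}$ for $0\le t<p$, and put $x^*_t=x_{p-t}$. Then
$$F^{(2)}=x,\qquad F^{(5)}=-x^*,\qquad F^{(4)}_{2s}=x_s-x^*_s .$$
It follows that $\|x+x^*\|\le\sqrt3\|Z\|$ and
$$\|x-x^*\|\le\sqrt2\,\|F^{(4)}\|\le\sqrt2\,\|x\|+2\|Z\| .$$
Adding these bounds gives $(2-\sqrt2)\|x\|\le(2+\sqrt3)\|Z\|$. Therefore

$$\|x\|\le77\,\ell\sqrt{Q_n}, \tag{17}$$

and (4) proves the claim. ∎

The convergence result requires a sufficiently large gain.

**Assumption 2.** For one level $n$ that occurs, $\int\gamma\ge1/2$ on the level-$n$ part of every slot.

Every constant gain $\gamma\ge p/T$ satisfies this assumption, so the observer of Remark 1 can always be tuned to meet it. For the sliding mode observer, it means that sliding lasts at least $L/(2\kappa)$ in each such part. That property of the injection is assumed here, and the reaching phase is not analyzed.

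**Theorem 4.** *Under Assumption 2, with the firing sequence (7) or (16), the solutions of (3) satisfy*
$$\|e(t)\|\le C\exp(-cD^2t/T)\,\|e(0)\|,$$
*where $C,c>0$ are absolute constants. In particular, $\nu$ has the optimal order $D^{-2}$, uniformly in $p$.*

*Proof.* In both sequences, each $F_i$ involves at most two coordinates of $x$. Thus $u$ has at most four nonzero entries.

Within each sweep, neighboring cells fire at most two slots apart. Each such pair of pulses differs on at most eight parts. Hence Lemma 1(ii) applies over a time $MT$ with $\rho=8M\le56$.

Take for $J$ the parts of level $n$. By (15) or (17),
$$\|e(0)\|^2-\|e(MT)\|^2\ge\frac{Q_n(e(0))}{(2\rho+3)^2}\ge c_0D^2\|e(0)\|^2$$
for an absolute constant $c_0>0$. Iteration and the monotonicity of $\|e\|$ give the estimate. Optimality follows from Theorem 1. ∎

## 5. COMPARISON RESULTS

The general constants in Section 4 are conservative. At half duty, a direct estimate shows that the improvement is already present for moderate $p$.

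**Proposition 3.** *If $p$ is even and $D=1/2$, the overlapped PWM satisfies $\mu\ge1/(4p)$.*

*Proof.* Let $n=p/2$. In this proof, norms and inner products give weight $1/2$ to the two end terms of a sequence, which leaves $\|x\|$ unchanged. For $0\le s\le n$, put
$$m_s=(x_s+x_{n+s})/2,\qquad \delta_s=(x_s-x_{n+s})/2 .$$
For $0\le t\le2n$, put $H_t=F_{n+t}$. By (9), the terms of $Q_n$ with indices in $[0,n]$, $[2n,3n]$ and $[3n,4n]$ give
$$Q_n\ge\|H-x\|^2+4\|\delta\|^2 .$$

Define $H^0_{2s}=2m_s$ and $H^0_{2s+1}=m_s+m_{s+1}$, and let $P_\pm^2=\sum_{s<n}(\delta_s\pm\delta_{s+1})^2$. Then $P_+^2+P_-^2=4\|\delta\|^2$. Equations (9) and (10) give $\|H-H^0\|=P_-$. Furthermore,
$$\begin{aligned}
2\langle H^0,x\rangle&=2\sum_{t=0}^{2n-1}m_{\lceil t/2\rceil}(x_t+x_{t+1})\\
&\le4\|m\|^2+\frac12\sum_{t=0}^{2n-1}(x_t+x_{t+1})^2=\|H^0\|^2+P_+^2 .
\end{aligned}$$
Hence
$$\|x\|^2\le\|H^0-x\|^2+P_+^2\le2\|H-x\|^2+2P_-^2+P_+^2\le2Q_n .$$
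Equation (4) with $M=2$ completes the proof. ∎

Consider also any modification of PS-PWM that displaces each commutation by at most $r$ slots from its original instant. An exchange of neighboring carriers is an example. Then $S_1\ne S_p$ for a time at most $(4r+2)\tau$ per period. The vector $(1,\dots,1)$ gives the second row of Table 1. The other rows follow from the preceding results.

**Table 1.** Excitation constants for even $p\ge6$ and $D=1/2$.

| Modulation | Excitation constant |
|---|---|
| PS-PWM | $\mu=0$ |
| PS-PWM with commutations displaced by at most $r$ slots | $\mu\le(4r+2)/(p(p-1))$ |
| Fixed carrier order, neighbors at most $r$ slots apart | $\mu\le6r/(p(p-1))$ |
| Overlapped PWM | $\mu\ge1/(4p)$ |
| Any admissible signal | $\mu\le1/(p-1)$ |

At half duty, the overlapped PWM is thus within a factor $4p/(p-1)$ of the best admissible signal. The second row holds at every duty ratio, and $r=0$ is PS-PWM itself. Hence, for even $p\ge10$, the overlapped PWM at half duty supplies more excitation than PS-PWM does at its best duty ratio.

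## 6. CONCLUSIONS

In this paper, the effect of the number of cells on capacitor voltage observation was determined, up to absolute constants, for ideal converters at a constant duty ratio $1/p\le D\le1/2$. Under PS-PWM, observers of the form (3) need at least order $p\log p$ periods to halve their worst-case error, and no choice or adaptation of the scalar gain avoids this. The overlapped PWM changes only the firing order and has two main advantages:

1. Its excitation constant has the best admissible order $D^2/p$, with the sharp factor $\pi^2$ when $D\to0$ and $pD\to\infty$.
2. Under Assumption 2, the error is halved in $O(D^{-2})$ periods for any number of cells.

The results are analytical. Time-varying duty ratios and experimental validation were not considered.

## REFERENCES

Aldous, D., Fill, J.A. (2002). *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

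Bejarano, F.J., Ghanes, M., Barbot, J.-P. (2010). Observability and observer design for hybrid multicell choppers. *International Journal of Control*, 83.

Defoort, M., Djemai, M., Floquet, T., Perruquetti, W. (2011). Robust finite time observer design for multicellular converters. *International Journal of Systems Science*, 42.

Fan, K., Taussky, O., Todd, J. (1955). Discrete analogs of inequalities of Wirtinger. *Monatshefte für Mathematik*, 59.

Gateau, G., Fadel, M., Maussion, P., Bensaid, R., Meynard, T.A. (2002). Multicell converters: active control and observation of flying-capacitor voltages. *IEEE Transactions on Industrial Electronics*, 49.

Kampitsis, G., Batzelis, E., Kolokasis, A., Matioli, E., Pal, B. (2022). A generalized phase-shift PWM extension for improved natural and active balancing of flying capacitor multilevel inverters. *IEEE Open Journal of Power Electronics*, 3.

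Liu, J., Laghrouche, S., Harmouche, M., Wack, M. (2014). Adaptive-gain second-order sliding mode observer design for switching power converters. *Control Engineering Practice*, 30. arXiv:1303.5841.

Meynard, T.A., Foch, H. (1992). Multi-level conversion: high voltage choppers and voltage-source inverters. *IEEE Power Electronics Specialists Conference*.

Montroll, E.W. (1969). Random walks on lattices. III. *Journal of Mathematical Physics*, 10.

Sondhi, M.M., Mitra, D. (1976). New results on the performance of a well-known class of adaptive filters. *Proceedings of the IEEE*, 64.

Thielemans, S., Ruderman, A., Reznikov, B., Melkebeek, J. (2012). Improved natural balancing with modified phase-shifted PWM for single-leg five-level flying-capacitor converters. *IEEE Transactions on Power Electronics*, 27.

Wilkinson, R.H., Meynard, T.A., du Toit Mouton, H. (2006). Natural balance of multicell converters: the general case. *IEEE Transactions on Power Electronics*, 21.

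Xia, Z., Dobbins, B.L., Rentmeister, J.S., Stauth, J.T. (2019). State space analysis of flying capacitor multilevel DC-DC converters for capacitor voltage estimation. *IEEE Applied Power Electronics Conference*.
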